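\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newcommand{\scO}{\mathcal{O}}
\newcommand{\spin}{\{-1,+1\}}
\newcommand{\Fac}{\mathsf{R}}
\newcommand{\Load}{\mathsf{L}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\norm}[1]{\left\|{#1}\right\|}
\newcommand{\alg}{\textsc{fsc}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{{\bf Optimal Mistake Bounds and Circuit Loads\\
for Deterministic Link Classification}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An active link classifier has to query a spanning tree of the signed network. We ask what $k$ further queries are worth against an adversary who knows which edges are queried. On graphs with $n$ nodes and $m$ edges, the optimal ratio of mistakes to the two-correlation clustering index is $\Theta\bigl(\min\{\sqrt{mn/k},\,m/k\}\bigr)$, and a deterministic polynomial-time learner attains it. We then consider learners that predict each sign from one circuit. For $k\ge m/n$, the optimal load of a circuit covering is $\Theta\bigl(\frac mk\cdot\frac{\log k}{\log(m/n)}\bigr)$. In this range, circuits are therefore optimal on polynomially dense graphs, and lose a logarithmic factor on sparse ones.
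\end{abstract}

\section{Introduction}
The edges of a signed network record whether two individuals are friends or foes. Social balance theory suggests that these signs should nearly agree with a division of the nodes into two camps. The number $\Delta_2$ of signs that disagree with the best such division is thus a natural yardstick for an active learner, which queries a few signs and predicts the others.

Cesa-Bianchi, Gentile, Vitale and Zappella~\cite{CGVZa} gave a deterministic learner whose guarantee holds for all graphs and all labelings. It closes each test edge into a circuit of queried edges, and multiplies the signs along it. One corrupted edge then causes at most as many mistakes as its \textsl{load}, the number of circuits through it. On a graph with $n$ nodes and $m$ edges, and for $3<\rho\le m/n$, they use at most $3m/\rho$ queries and obtain load $\scO(\rho^{3/2}\sqrt n)$. Their lower bound on the mistakes is only of order $\Delta_2$. Their follow-up~\cite{CGVZb} has better bounds, but for randomly flipped signs. Two questions arise. How small can the load be for a given budget? And does a deterministic learner gain anything by giving up circuits?

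For the smallest budget, $n-1$ queries, the load is the spanning tree congestion of Ostrovskii~\cite{Ost04}. Chandran, Cheung and Issac~\cite{CCI18} showed that its worst case is $\Theta(\sqrt{mn})$. For larger budgets, the closest work concerns related objects. The cycle covers of Parter and Yogev~\cite{PY19} have low congestion, but their cycles need not own a test edge. The low-congestion spanners of Chuzhoy and Parter~\cite{CP26} also control path lengths, and have superlinear size. Ultrasparsifiers~\cite{ST04,JS21} are trees with few extra edges, but they may put a large weight on one edge, which our adversary would then corrupt. Finally, matrix subset selection~\cite{AB13} yields $n-1+k$ edges containing an $\Omega(k/m)$ fraction of every cut when $k\ge n$, and an $\Omega\bigl(k^2/(mn)\bigr)$ fraction when $k<n$.

In this paper we study a budget of $n-1+k$ queries. We first show that the best mistake bound of a deterministic learner is of order $\Delta_2\cdot\min\{\sqrt{mn/k},\,m/k\}$. So the extra queries pay off at rate $1/\sqrt k$ until their number reaches the average degree, and at rate $1/k$ afterwards. The lower bound allows adaptive queries. The upper bound is attained non-adaptively and in polynomial time. We then show that, for $k\ge m/n$, the best load is larger than this ratio by a factor of order exactly $\log k/\log(m/n)$. For $k<m/n$ we determine the load only up to a factor $\scO(\sqrt{\log 2k})$. With the budget $3m/\rho$ of~\cite{CGVZa}, our results replace $\rho^{3/2}\sqrt n$ by $\rho$ for general learners and by $\rho\log n/\log(m/n)$ for circuit coverings.

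\section{Preliminaries}\label{s:prel}
The input is a connected simple graph $G=(V,E)$ with $n$ nodes and at most $m$ edges, where $2n\le m\le\binom n2$. Its labeling $Y\in\spin^E$ is unknown. The index $\Delta_2(Y)$ is the least number of edges $(i,j)$ with $Y_{i,j}\ne\sigma_i\sigma_j$, over all $\sigma\in\spin^V$. As in~\cite{CGVZa}, we fix an optimal $\sigma$ and call these edges \textsl{$\delta$-edges}. For a tree $T$, the product of the signs on the path from $i$ to $j$ is $\pi_T(i,j)$. For $H\subseteq E$ and $U\subseteq V$, we let $\partial_HU$ be the set of edges of $H$ leaving $U$. Each edge has two \textsl{ends}, one at each of its nodes. Logarithms are in base $2$.

A learner knows $G$, queries at most $n-1+k$ labels, and predicts the rest. It has \textsl{factor} $R$ if it makes at most $R\,\Delta_2(Y)$ mistakes on every $Y$. A \textsl{circuit covering} consists of a query set $H$ and, for each test edge $e\notin H$, a circuit made of $e$ and a path in $H$. Its \textsl{load} is the largest number of circuits that share an edge. A walk may always be shortened to a simple path, since this increases no load. A circuit without $\delta$-edges predicts its test edge correctly, so a covering of load $L$ gives a learner of factor $L$.

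Let $\Fac(n,m,k)$ be the best factor of a deterministic learner, and $\Load(n,m,k)$ the best load of a circuit covering, both with budget $n-1+k$ and on the worst $G$. Then $\Fac\le\Load$. Throughout, $1\le k\le m/4$ and
\[
 d=\frac mn~,\qquad
 \varphi=\min\left\{\sqrt{\frac{mn}{k}},\ \frac mk\right\}~.
\]
The first term attains the minimum when $k\le d$, and the second when $k\ge d$.

We rely on three known results. The first is the equal-capacity case of the weighted Gy\H{o}ri--Lov\'asz theorem of Chen et al.~\cite{CKL07} (see also \cite[Theorem~1.2]{CCI18}). The algorithm is due to Hajiaghayi et al.~\cite[Theorem~3]{HJKM26}.
\begin{proposition}\label{p:gl}
Let an $s$-connected graph have positive integer node weights, each at most $W$, with sum $\Sigma$. Given distinct nodes $t_1,\dots,t_s$, one can partition the nodes in polynomial time into connected parts $V_1\ni t_1,\dots,V_s\ni t_s$, each of weight at most $\Sigma/s+2W$.
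\end{proposition}
\begin{proposition}[\cite{BSS12}]\label{p:bss}
Given a multigraph on $N$ nodes with Laplacian $\Lambda$, one can deterministically compute in polynomial time weights $w\ge0$, supported on at most $4(N-1)$ of its edges, whose Laplacian satisfies $\Lambda\preceq\Lambda_w\preceq9\Lambda$.
\end{proposition}
\begin{proposition}[\cite{LLR95,AR98}]\label{p:llr}
In an undirected network on $N$ nodes, suppose the capacity of every cut is at least the demand across it. Then all demands can be routed fractionally once the capacities are multiplied by $\scO(\log 2N)$.
\end{proposition}
We also use the Moore bound: a multigraph on $h$ nodes with no cycle of length at most $2r$ has at most $h^{1+1/r}+h$ edges. Proofs of all the remaining statements are in the appendices.

\section{Mistake bounds for deterministic learners}\label{s:mist}
We begin with the lower bound. An adversary can negate all unqueried edges of a cut, and is charged only for the queried ones. A good query set must therefore contain a fair share of every cut, and we exhibit graphs on which this share is $\scO(1/\varphi)$. Like the hard instance of~\cite{CCI18}, they consist of three blocks joined through few nodes of high degree.
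\begin{theorem}\label{t:lower}
$\Fac(n,m,k)=\Omega(\varphi)$, even for learners that choose their queries adaptively.
\end{theorem}

The matching learner has two components. The first works with any spanning tree $T$ and any set $F$ of non-tree edges. It starts from the following variant of the tree partitions in~\cite{ST04,CGVZa,PY19}.
\begin{lemma}\label{l:group}
Let $f$ tokens be placed on the nodes of a tree, and let $D\ge1$ be an integer. The tokens can be efficiently split into at most $f/D+1$ groups of fewer than $2D$ tokens each, so that every group lies on a subtree of its own and these subtrees are edge-disjoint. A subtree may be a single node.
\end{lemma}
We apply the lemma to the $2|F|$ ends of $F$, with $D=\lceil8|F|/k\rceil$. This gives $N\le k/4+1$ groups. Let $K$ be the multigraph on the groups in which each $e\in F$ joins the groups of its two ends. Its degrees are at most $2D$. Proposition~\ref{p:bss} gives weights $w$ on $K$ whose support $S\subseteq F$ has at most $k$ edges. Evaluating $\Lambda_w\preceq9\Lambda$ at a coordinate vector shows that
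\begin{equation}\label{e:deg}
 \text{the total weight of the edges at any group is at most } 18D.
\end{equation}
This is what limits the influence of a single corrupted edge.

We query $T\cup S$. For $e=(i,j)\in F$, let $Z_e=Y_e\,\pi_T(i,j)$. By semidefinite programming we compute a unit vector $v_a$ for each group $a$, so that
\begin{equation}\label{e:sdp}
 \sum_{e=(a,b)\in S}w_e\norm{v_a-Z_ev_b}^2
\end{equation}
is within $1$ of its minimum. A test edge $e=(i,j)\in F$ with ends in groups $a$ and $b$ is predicted by
\begin{equation}\label{e:pred}
 \widehat Y_e=\pi_T(i,j)\,\sgn\langle v_a,v_b\rangle~,\qquad\text{where }\sgn\,0=1.
\end{equation}
These predictions need not agree with any two-clustering, so the learner never has to approximate $\Delta_2$.
\begin{lemma}\label{l:decode}
Rule~\eqref{e:pred} makes at most $74\lceil8|F|/k\rceil\,\Delta_2(Y)$ mistakes on $F$.
\end{lemma}
Taking $F=E\setminus T$ gives factor $\scO(m/k)$. For $k<d$ this is not enough, and the second component chooses $T$ so that most edges need not be put in $F$. It uses the alternative of~\cite{CCI18} between high connectivity and a small separator, but the edges lost at separators are now set aside.
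\begin{lemma}\label{l:forest}
Let a simple graph have $n$ nodes, $m$ edges and degrees at most $W$, where $n,W\ge1$ and $m\ge0$ are arbitrary. One can find in polynomial time a spanning forest and a set $F$ of at most $mn/W$ edges with the following properties. The nodes of each edge outside $F$ are joined by a path in the forest, and each forest edge lies on at most $4W$ of these paths.
\end{lemma}
Figure~\ref{f:alg} combines the two components.

\begin{figure}[t]
\hrule\vspace{.05in}
\begin{tabbing}
\alg$(k)$ \qquad Parameter: number $k\ge1$ of extra queries.\\
{\tt 1.} \textbf{If} $k<d$, build the forest and the set $F$ of Lemma~\ref{l:forest} with $W=\lceil\varphi\rceil$\\
{\tt 2.} \textbf{Else} take the forest with no edges and $F\leftarrow E$\\
{\tt 3.} Extend the forest to a spanning tree $T$, and set $F\leftarrow F\setminus T$\\
{\tt 4.} Group the ends of $F$, and sparsify $K$ to obtain $w$ and $S$\\
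{\tt 5.} Query $T\cup S$\\
{\tt 6.} Predict each test edge in $F$ by~\eqref{e:sdp} and~\eqref{e:pred}\\
{\tt 7.} Predict every other test edge $(i,j)$ by $\pi_T(i,j)$
\end{tabbing}
\vspace{-.1in}\hrule
\caption{\label{f:alg}The Forest and Sparsifier Classifier \alg.}
\end{figure}

\begin{theorem}\label{t:upper}
\alg$(k)$ is deterministic, runs in polynomial time, and selects at most $n-1+k$ queries before seeing any label. It makes at most $600\lceil\varphi\rceil\,\Delta_2(Y)$ mistakes on every $(G,Y)$. Consequently,
\[
 \Fac(n,m,k)=\Theta\left(\min\left\{\sqrt{\frac{mn}{k}},\ \frac mk\right\}\right)~.
\]
\end{theorem}
\begin{remark}
The proof of Theorem~\ref{t:lower} treats one query set at a time. It therefore applies to randomized learners too, if the test labels may be chosen after the queries. It says nothing about the expected mistakes on a labeling fixed in advance.
\end{remark}

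\section{Circuit coverings of optimal load}\label{s:load}
A circuit covering must do more than meet every cut, because long circuits use up many queried edges. This costs an additional factor.
\begin{theorem}\label{t:loadlower}
$\Load(n,m,k)=\Omega\bigl(\varphi\,(1+\frac{\log k}{\log d})\bigr)$.
\end{theorem}
We first give two simple coverings, both of which serve as subroutines later. The first adds capacities to the greedy spanner of~\cite{ADD93}. Fix integers $r,W\ge1$, and call a queried edge \textsl{full} once it lies on $(2r-1)W$ circuits. Scan the edges in any order. If the nodes of the current edge are joined by a path of at most $2r-1$ queried edges that are not full, use this path for its circuit. Otherwise query the edge.
\begin{lemma}\label{l:greedy}
The greedy covering has load at most $(2r-1)W$ and makes at most $n^{1+1/r}+n+m/W$ queries.
\end{lemma}
With $r=\lceil\log n\rceil$ and $W=\lceil\rho\rceil$, one breadth-first search per edge already gives load $\scO(\rho\log n)$ from $3n+m/\rho$ queries. The second covering reuses the query set of Section~\ref{s:mist}.
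\begin{lemma}\label{l:route}
For any spanning tree $T$ and any $F\subseteq E\setminus T$, there is a set $S$ of at most $k$ edges such that the edges of $F\setminus S$ can be closed into circuits through $T\cup S$ with load $\scO\bigl(\lceil|F|/k\rceil\log2k\bigr)$.
\end{lemma}
It remains to reduce $\log k$ to $\log k/\log d$. The multigraph $K$ has about $k$ nodes and we keep about $k$ of its edges, so paths of length $\log k$ are unavoidable there. We replace it with a multigraph on only $k/d^{\Omega(1)}$ nodes, called \textsl{hubs}. A hub consists of many edge-disjoint connected subgraphs, its \textsl{ports}, which share a root node. A circuit crosses a hub by entering through one port and leaving through another, so it loads no other port. Two things have to be shown. The first is that hubs can be found for all but a $d^{-\Omega(1)}$ fraction of the edges that a forest cannot serve. The second is that short paths between hubs exist even when each port carries at most one connecting edge. The edges left over are few enough for Lemma~\ref{l:route}.
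\begin{theorem}\label{t:loadupper}
$\Load(n,m,k)=\scO\bigl(\frac mk\,(1+\frac{\log k}{\log d})\bigr)$. Consequently, for $m/n\le k\le m/4$,
\[
 \Load(n,m,k)=\Theta\left(\frac mk\cdot\frac{\log k}{\log(m/n)}\right)~.
\]
For $k<m/n$, the optimal load is $\Omega(\varphi)$ and $\scO\bigl(\varphi\sqrt{\log2k}\bigr)$.
\end{theorem}

\section{Conclusions and open problems}
We have found the worst-case mistake bound of deterministic active link classification for all $1\le k\le m/4$, and the exact order of the price of circuits for $k\ge m/n$. Below that threshold, a factor $\sqrt{\log 2k}$ in the load remains open. We have not optimized running times. \alg\ solves a semidefinite program and is slower than the learner of~\cite{CGVZa}, and Theorem~\ref{t:loadupper} is claimed only as an existence result. It would be useful to reach the same bounds in nearly linear time.

\appendix
\section{Proofs}

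\begin{proof}[Proof of Theorem~\ref{t:lower}]
Take a learner with finite factor $R$, and let $H$ be the set it queries when all answers are $+1$. It must then predict $+1$ everywhere, since the all-positive labeling has $\Delta_2=0$. Given $U\subseteq V$, label $-1$ exactly the edges of $\partial_EU\setminus H$. The learner receives the same answers and errs on all these edges. The two-clustering $\{U,V\setminus U\}$ shows that $\Delta_2\le|\partial_HU|$. Hence
\begin{equation}\label{e:cut}
 |\partial_EU|\le(R+1)\,|\partial_HU|\qquad\text{for all }U\subseteq V.
\end{equation}
In particular, $H$ is a spanning tree $T$ plus at most $k$ edges. On a graph with exactly $m$ edges some edge is unqueried, and negating it shows that $\Fac\ge1$. So it suffices to prove $\Fac+1=\Omega(\varphi)$ for large $n$.

Let $p=\lfloor n/2000\rfloor\ge64$, $b=\min\{p,64\lceil d\rceil\}=\Theta(d)$, and $s=\min\{b,\lceil\sqrt{dk}\rceil\}$. There is a graph on $p$ nodes with at most $pb$ edges in which at least $pb/16$ edges leave every set of between $p/4$ and $3p/4$ nodes. Indeed, include each edge independently with probability $b/p$. The edge bound fails with probability at most $1/2$. By the Chernoff bound, the cut condition fails with probability at most $2^pe^{-3pb/128}<1/2$.

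Take disjoint sets $A,S_1,B,S_2,C$ of sizes $p,s,p,s,p$, and join consecutive sets completely. Place a copy of the above graph on $A$ and another on $C$. Attach the remaining nodes as leaves to a node of $B$. There are at most $6pb+n\le m$ edges.

Delete $2s-1$ edges of $T$ so that each component contains exactly one node of $S_1\cup S_2$. Every union $U$ of components has $|\partial_HU|\le2s+k$. Suppose no component contains more than half of $A$. Then some such $U$ contains between $p/4$ and $3p/4$ nodes of $A$, and~\eqref{e:cut} gives
\[
 R+1\ge\frac{pb}{16(2s+k)}=\Omega\left(\frac{m}{\sqrt{dk}+k}\right)=\Omega(\varphi)~.
\]
The same argument applies to $C$.

In the remaining case, one component contains more than half of $A$ and one contains more than half of $C$. They are distinct, because a connected set that meets both $A$ and $C$ meets both $S_1$ and $S_2$. A single edge of $T$ separates them, and it defines a set $U$ with $|\partial_HU|\le k+1$. Form a path by picking a uniformly random node from each of $A,S_1,B,S_2,C$. It crosses $\partial_EU$ with probability at least $1/4$, and it contains any given edge with probability at most $1/(ps)$. Thus $|\partial_EU|\ge ps/4$, and
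\[
 R+1\ge\frac{ps}{4(k+1)}=\Omega\left(\frac{n\min\{d,\sqrt{dk}\}}{k}\right)=\Omega(\varphi)~.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:group}]
Root the tree and work upwards. A node receives from each child at most one bundle of fewer than $D$ tokens, together with a subtree connecting these tokens to the node. Each of its own tokens forms another bundle. The node merges bundles one at a time, and closes a group whenever the count reaches $D$. A closed group has between $D$ and $2D-1$ tokens. The remainder, if any, is passed to the parent, with the parent edge added to its subtree. At the root the remainder forms one last group. Each edge enters at most one subtree.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:decode}]
Write $\Delta_2=\Delta_2(Y)$. Fix a node $o$ and set $z_i=\sigma_i\,\pi_T(o,i)$. If $e=(i,j)$ is not a $\delta$-edge, then $z_iz_j=1$ when $e\in T$, and $z_iz_j=Z_e$ when $e\in F$. Call a group \textsl{dirty} if its subtree contains a $\delta$-edge. If group $a$ is not dirty, then $z$ has a constant value $x_a$ on its subtree. For dirty groups set $x_a=1$.

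Call an edge $e=(a,b)$ of $K$ \textsl{bad} if $Z_e\ne x_ax_b$. A bad edge is a $\delta$-edge or is incident to a dirty group. The subtrees are edge-disjoint and $F\cap T=\emptyset$, so the dirty groups and the $\delta$-edges of $F$ number at most $\Delta_2$ together. Hence there are at most $2D\Delta_2$ bad edges, and by~\eqref{e:deg} their total weight is at most $18D\Delta_2$.

The one-dimensional solution $(x_a)$ has value at most $72D\Delta_2$ in~\eqref{e:sdp}, so ours has value at most $72D\Delta_2+1$. Let $u_a=x_av_a$. We have $\norm{u_a-u_b}^2\le4$ on bad edges, and $\norm{u_a-u_b}=\norm{v_a-Z_ev_b}$ on the others. Applying $\Lambda\preceq\Lambda_w$ to each coordinate gives
\[
 \sum_{(a,b)\in F}\norm{u_a-u_b}^2\le\sum_{e=(a,b)\in S}w_e\norm{u_a-u_b}^2\le144D\Delta_2+1~.
\]
If $e=(a,b)$ is mispredicted and not bad, then $\langle u_a,u_b\rangle=Z_e\langle v_a,v_b\rangle\le0$, so $e$ contributes at least $2$ to the left-hand side. The number of mistakes is thus at most $2D\Delta_2+72D\Delta_2+\frac12$, and it is an integer.
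\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:forest}]
We use induction on $n$, the case $m=0$ being trivial. Let $s=\lceil m/W\rceil$. Since $m\le nW/2$, we have $1\le s\le n-1$.

Suppose the graph is $s$-connected. Apply Proposition~\ref{p:gl} with the degrees as weights, where $t_1$ is any node and $t_2,\dots,t_s$ are neighbors of $t_1$. Each part has total degree at most $2m/s+2W\le4W$. Take a spanning tree of each part and add the edges $(t_1,t_j)$. When an edge of the resulting tree is deleted, the side not containing $t_1$ lies within one part. So at most $4W$ paths use that edge, and we take $F=\emptyset$.

Otherwise the nodes split into sets $A,Z,B$ with $|Z|\le s-1<m/W$, with $1\le|A|\le|B|$, and with no edge between $A$ and $B$. Put the edges between $A$ and $Z$ into $F$. Recurse on the subgraphs induced by $A$ and by $B\cup Z$, which have $n_1\le n_2$ nodes and $m_1,m_2$ edges. Then
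\[
 W|F|\le n_1m+n_1m_1+n_2m_2\le n_1m+n_2(m_1+m_2)\le nm~.
\]
There are fewer than $2n$ calls, and each takes polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Let $W=\lceil\varphi\rceil$. If $k\ge d$, then $|F|\le m\le kW$. If $k<d$, then $W\ge n$, so Lemma~\ref{l:forest} applies and $|F|\le mn/W\le kW$. By Lemma~\ref{l:decode}, Line~6 makes at most $592W\Delta_2(Y)$ mistakes. The circuits used in Line~7 have load at most $4W$, so they add at most $4W\Delta_2(Y)$ mistakes. The number of queries is $|T|+|S|\le n-1+k$.
\end{proof}

\section{Additional lemmas and proofs from Section~\ref{s:load}}

\begin{proof}[Proof of Theorem~\ref{t:loadlower}]
Let $c_1,c_2$ be sufficiently large absolute constants. If $k\le d^{c_1}$, the claim follows from Theorem~\ref{t:lower}. So assume $k>d^{c_1}$. Then $\varphi=m/k$ and $n\ge\sqrt k>d^{c_1/2}$.

Suppose first that $k>m/c_2$, and let $g=\lfloor\log n/\log 8d\rfloor$. A random graph with edge probability $8d/n$ has in expectation at least $3m$ edges, and at most $(8d)^g\le n$ cycles of length at most $g$. Deleting edges gives a graph with exactly $m$ edges and no such cycle. Make it connected by exchanging edges on cycles for bridges. There are at least $m-n-k\ge m/4$ test edges, and every circuit is longer than $g$. So the load is at least $g/4$, as required.

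Now let $k\le m/c_2$. Set
\[
 p=\lfloor n/2000\rfloor,\qquad b=200\lceil d\rceil,\qquad\kappa=\min\{k,p\},\qquad j=\left\lfloor\frac{\log\kappa}{8\log b}\right\rfloor.
\]
By the choice of $c_1$ and $c_2$ we have $\kappa\ge b^{100}$ and $28k\le pb/64$. Moreover $pb=\Theta(m)$, $j\ge12$, and $j=\Omega(\log k/\log d)$.

A \textsl{sketch} is a graph $\Gamma$ on $\{1,\dots,6\kappa\}$ with at most $7k$ edges and degrees at most $b^2$, together with a map $f$ from $\{1,\dots,p\}$ to its nodes whose fibers have size at most $2b^2p/\kappa$. There are at most $(6\kappa)^{p+14k}\le\kappa^{2p+28k}$ sketches. A pair $\{u,v\}$ is \textsl{close} in a sketch if $\dist_\Gamma(f(u),f(v))\le j$. A ball of radius $j$ in $\Gamma$ has at most $2b^{2j}\le2\kappa^{1/4}$ nodes. Hence at most $4b^2p^2\kappa^{-3/4}\le p^2\kappa^{-1/2}$ pairs are close.

Draw a graph on $\{1,\dots,p\}$ with edge probability $b/p$. For a fixed sketch, the probability that at least $pb/8$ of its edges are close is at most $(8e\kappa^{-1/2})^{pb/8}\le\kappa^{-pb/32}$. So with probability at least $1-\kappa^{-p}$ this happens for no sketch. Delete all edges at nodes of degree more than $100b$. By Markov's inequality, an edge that was drawn is deleted with probability at most $1/50$. Thus at most $pb/20$ edges are deleted with probability at least $4/5$. With probability at least $9/10$, between $pb/3$ and $pb$ edges were drawn. Fix an outcome with all three properties. For every sketch, at least $pb/8$ of the surviving edges are not close.

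Add a Hamiltonian path, which makes the graph connected and keeps all degrees below $b^2$. Then add $n-p$ leaves. The total is at most $pb+n\le m$ edges. The edges to the leaves must be queried and lie on no circuit, so we disregard them. The query set $H$ of a covering is then a spanning tree $T$ on $p$ nodes plus at most $k$ edges.

Root $T$. Repeatedly mark a deepest node whose current subtree has more than $p/k$ nodes, and cut this subtree off. This marks at most $k$ nodes. Mark also the nodes of the edges in $H\setminus T$, and close the marked set under lowest common ancestors. The resulting set $Z$ has at most $\min\{6k,p\}\le6\kappa$ nodes. Every component of $T-Z$ has at most $p/k$ nodes and is adjacent to one or two nodes of $Z$.

A \textsl{segment} is a path of $H$ between two nodes of $Z$ with no inner node in $Z$. Segments are edge-disjoint, and there are at most $|Z|-1+k\le7k$ of them. Let $\Gamma$ join the two extremes of each segment. Let $f$ fix $Z$ and map each component of $T-Z$ to an adjacent node of $Z$. Fibers have size at most $1+b^2p/k\le2b^2p/\kappa$, so after renaming the nodes this is a sketch.

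If a simple path of $H$ from $u$ to $v$ contains $x$ segments, then $\dist_\Gamma(f(u),f(v))\le x+2$. So an edge that is not close is a test edge, and its circuit contains at least $j-1$ segments. Some segment therefore lies on at least
\[
 \frac{pb}{8}\cdot\frac{j-1}{7k}=\Omega\left(\frac mk\cdot\frac{\log k}{\log d}\right)
\]
circuits.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:greedy}]
The load bound holds by construction. The paths have total length at most $(2r-1)m$, so at most $m/W$ edges become full. The other queried edges contain no cycle of length at most $2r$, since the last scanned edge of such a cycle would not have been queried. The Moore bound concludes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:route}]
Take $D$, $K$, $w$ and $S$ as in Section~\ref{s:mist}. Regard $w$ as capacities, and the non-loop edges of $K$ as unit demands. The cut condition of Proposition~\ref{p:llr} follows from $\Lambda\preceq\Lambda_w$. In the resulting flow, \eqref{e:deg} shows that $\scO(D\log2N)$ units visit each group. As in~\cite{RT87}, let each demand independently draw a simple path from its flow. By the Chernoff bound and a union bound over the $N$ groups, in some outcome each group is visited by $\scO(D\log2N)$ paths. Give each loop the path of length zero, which adds at most $D$ visits per group.

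Turn each path into a walk in $T\cup S$ by crossing each visited group along its subtree. The subtrees are edge-disjoint, so the load of any edge is at most the number of visits to one group. Finally, $N\le k/4+1$.
\end{proof}

The proof of Theorem~\ref{t:loadupper} needs three more lemmas. The first is a form of the rounding theorem of Karp et al.~\cite{KLR87}. The second is a variant of a theorem of Penev, Thomass\'e and Trotignon~\cite{PTT16}. We prove both in the form we need.

\begin{lemma}\label{l:round}
Each of finitely many items must choose one of its finitely many options. An option uses nonnegative amounts of various resources, at most $c>0$ in total. For any fractional choice there is an integral choice that uses at most $c$ more of each resource.
\end{lemma}
\begin{proof}
Suppose $v>0$ options, belonging to $u$ items, have values $x_o\in(0,1)$. Then $\sum(1-x_o)=v-u>0$, where the sum is over these options. Call a resource unsafe if raising all these values to $1$ would increase its use by more than $c$. Fewer than $v-u$ resources are unsafe. So we can move the $v$ values in a direction that preserves the $u$ item sums and the use of each unsafe resource, until one more value is integral. Repeat. The use of a resource does not change until it is first safe, and afterwards it grows by at most $c$ in total.
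\end{proof}

\begin{lemma}\label{l:isolate}
For any simple graph on a node set $U\ne\emptyset$ and any integer $s\ge1$, there are sets $\emptyset\ne X\subseteq C\subseteq U$ such that at most $4s^2|X|$ edges leave $X$, and the subgraph induced by $C$ cannot be disconnected by deleting fewer than $s$ nodes.
\end{lemma}
\begin{proof}
Let $\psi(X)=\sum_{v\notin X}\min\{s,\deg_X(v)\}$, where $\deg_X(v)$ counts the neighbors of $v$ in $X$. Since $\psi(U)=0$, there is a minimal nonempty $X$ with $\psi(X)\le2s^2$. Let $C$ consist of $X$ and the at most $2s$ other nodes with $\deg_X(v)\ge s$. At most $2s|X|+2s^2\le4s^2|X|$ edges leave $X$.

Suppose $C$ splits into $A,Z,B$, where $|Z|<s$, the sets $A$ and $B$ are nonempty, and no edge joins them. A node of $A\setminus X$ has $s$ neighbors in $X$, and they cannot all be in $Z$. So $A\cap X\ne\emptyset$, and likewise $B\cap X\ne\emptyset$. Consider $\psi(A\cap X)+\psi(B\cap X)$. A node of $Z$ contributes at most $2s$ to this sum. A node of $X\setminus Z$ contributes nothing. Every other node contributes at most what it contributes to $\psi(X)$. The sum is thus at most $4s^2$, which contradicts the minimality of $X$.
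\end{proof}

The third lemma connects the hubs. Its probing argument is in the spirit of the sampling lemma of~\cite{KKT95}, but here the sample is a matching and the conclusion must survive arbitrary deletions.

\begin{lemma}\label{l:match}
Let $K$ be a multigraph on $h$ nodes, with loops allowed. Suppose the ends at each node are divided into ports of at most $D$ ends each. Let $r\ge1$ be an integer, $\ell=2r-1$, and $\gamma=\lfloor h^{1+1/r}+h\rfloor$. There is a set $J$ of edges, no two of which share a port, such that all but $\scO(D\gamma)$ edges of $K$ can be given a path in $J$ between their nodes, with each edge of $J$ on $\scO(D\ell)$ paths.
\end{lemma}
\begin{proof}
Two edges \textsl{conflict} if they share a port, so each edge conflicts with at most $2D$ others. Let $\lambda=1/(4D)$. Draw $J$ among the conflict-free sets with probability proportional to $\lambda^{|J|}$. Given the status of all other edges, an edge belongs to $J$ with probability $\lambda/(1+\lambda)$ if no conflicting edge does, and with probability $0$ otherwise. Suppose we know the status of some edges other than $e$, and no known member of $J$ conflicts with $e$. Then the conditional probability that $e\in J$ is at least
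\begin{equation}\label{e:probe}
 (1-2D\lambda)\,\frac{\lambda}{1+\lambda}\ge\frac1{10D}~.
\end{equation}

For $B\subseteq J$, let $u(B)$ count the edges of $K$ whose nodes are at distance more than $\ell$ in $J\setminus B$. Put $q=202D$. We claim that, for some $J$,
\begin{equation}\label{e:robust}
 u(B)\le q\,(\gamma+1+|B|)\qquad\text{for all }B\subseteq J.
\end{equation}
For $j\ge1$ and a word $\beta\in\{\text{keep},\text{drop}\}^j$, consider the following scan of the edges in a fixed order. Skip an edge if its nodes are within distance $\ell$ in the set of edges kept so far. Skip it also if it conflicts with an edge already found in $J$. Otherwise \textsl{probe} whether it is in $J$. The $i$-th edge found is kept or dropped according to $\beta_i$, and the scan stops once $j$ edges are found. By~\eqref{e:probe} and the Chernoff bound, the scan makes more than $200Dj$ probes with probability at most $e^{-9j}$. Since $\sum_{j\ge1}2^je^{-9j}<1$, we can fix $J$ for which this happens for no word.

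Given $B$, run the scan without stopping, and keep exactly the found edges outside $B$. The kept edges contain no cycle of length at most $2r$, so at most $\gamma+|B|$ edges are found. This run therefore coincides with the scan for some word of length $j=\gamma+|B|+1$. Each edge counted by $u(B)$ was either probed or skipped because of a conflict. So $u(B)\le200Dj+2Dj$, which proves~\eqref{e:robust}.

Now route as much as possible of one unit per edge of $K$, fractionally, on paths in $J$ with at most $\ell$ edges and subject to edge capacities $q\ell$. By linear programming duality, the unrouted amount equals
\[
 \max_{y\ge0}\ \Bigl(\sum_{e\in K}\min\{1,\dist_y(e)\}-q\ell\sum_{f\in J}y_f\Bigr)~.
\]
Here $\dist_y(e)$ is the least $y$-length of such a path for $e$, and is infinite if there is none. If $\dist_y(e)>\theta$, then every such path meets $B_\theta=\{f\in J:y_f>\theta/\ell\}$. Hence
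\[
 \sum_{e\in K}\min\{1,\dist_y(e)\}\le\int_0^1u(B_\theta)\,d\theta\le q(\gamma+1)+q\ell\sum_{f\in J}y_f~,
\]
and at most $q(\gamma+1)$ units are unrouted.

Finally, apply Lemma~\ref{l:round} with $c=\ell$ and the edges of $K$ as items. A path uses one unit of each of its edges, and the option of staying unrouted uses $\ell$ units of one extra resource. We obtain loads at most $(q+1)\ell$, with at most $q(\gamma+1)+1$ edges unrouted.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:loadupper}]
The lower bounds come from Theorem~\ref{t:loadlower}. For the upper bound when $k<d$, apply Lemma~\ref{l:forest} with $W=\lceil\varphi\sqrt{\log2k}\rceil\ge n$. Extend the forest to a spanning tree $T$ and apply Lemma~\ref{l:route} to $F\setminus T$. The load is $\scO\bigl(W+\lceil mn/(kW)\rceil\log2k\bigr)=\scO(W)$.

We turn to the main bound. Let $W=\lceil m/k\rceil$ and $t=1+\log k/\log d$. The \textsl{surplus} of an edge set is the number of edges that must be removed from it to leave a forest. We build a covering of load $\scO(Wt)$ whose query set has surplus at most $7k$. This suffices: for $k\ge7$ we replace $k$ by $\lfloor k/7\rfloor$, and for $k<7$ any spanning tree has load at most $m$. If an edge receives a circuit and is also queried, we simply drop its circuit.

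If $d<12^8$, apply Lemma~\ref{l:route} to all non-tree edges of any spanning tree. If $W\le\sqrt d$, then $k\ge n\sqrt d$, and Lemma~\ref{l:greedy} with $r=\lceil2\log n/\log d\rceil=\scO(t)$ makes at most $3k$ queries. So assume that $W>\sqrt d$ and $s=\lfloor d^{1/8}\rfloor\ge12$.

\medskip\noindent{\bf Step 1: bounding the degrees.}
Split each node of degree $x$ into $\lceil x/W\rceil$ nodes with degrees between $1$ and $W$. The resulting simple graph $G'$ has the same edges and $n'\le n+2m/W$ nodes. So $n'-n\le2k$ and $n'\le3m/s^4$. We write $\vol$ for the sum of the degrees in $G'$.

\medskip\noindent{\bf Step 2: finding the hubs.}
Start with the set $U$ of all nodes of $G'$. While $U\ne\emptyset$, apply Lemma~\ref{l:isolate} to the subgraph induced by $U$, and obtain $X\subseteq C$.

If $\vol(C)<2sW$, call $X$ a \textsl{small set}. \textsl{Postpone} the edges between $X$ and $U\setminus X$, and remove $X$ from $U$. The subgraph induced by $X$ has fewer than $sW$ edges. Apply Lemma~\ref{l:forest} to it, query the forest, and postpone the at most $s|X|$ exceptional edges. The other edges inside $X$ get their circuits from the forest, with load at most $4W$.

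If $\vol(C)\ge2sW$, then $|C|\ge2s$, so $C$ induces an $s$-connected graph. Apply Proposition~\ref{p:gl} with weights $\vol$, with any node $t_1\in C$ as \textsl{root}, and with neighbors $t_2,\dots,t_s$ of $t_1$ in $C$. Every part has volume at most $2\vol(C)/s$. Therefore at least $s/3$ parts have volume at least $\vol(C)/(2s)\ge W$, and at least $s/4$ of these avoid the root. In each of the latter, grow a tree from $t_j$ one node at a time until its volume lies in $[W,2W)$. This tree, with the edge $(t_1,t_j)$ added, is a port. The root alone is one more port. These ports form a hub. Query its edges and remove its nodes from $U$.

The hubs are node-disjoint and have volume at least $sW/4$ each. Their number is thus $h\le8m/(sW)\le k$, and there are at most $2m/W+h\le3k$ ports. At most $5s^2n'\le15m/s^2$ edges have been postponed. An edge that is neither postponed nor inside a small set has an end in a hub, and we call it a \textsl{hub edge}. If $h=0$, go to Step~5.

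\medskip\noindent{\bf Step 3: assigning all ends of hub edges to ports.}
An end at a root is assigned to the root's own port. An end at another hub node is assigned to the port containing that node. So far each port has at most $2W$ ends.

The remaining ends lie on the trees of the small sets. In each tree that has such ends, group them by Lemma~\ref{l:group} with $D=W$. Every group selects the edge of one of its ends as an \textsl{uplink}, which we query. The other end of the uplink belongs to a port. We add the uplink and the group's subtree to this port, and assign the ends of the group to it.

If the uplinks were uniformly random, a group of size $g$ would send $g$ ends along each of its $g$ edges with probability $1/g$. A port would then receive at most $2W$ new ends in expectation. By Lemma~\ref{l:round} with $c=2W$, the uplinks can be chosen so that each port has at most $6W$ ends in all. The ports are still connected and pairwise edge-disjoint. Each contains its root and the nodes of all its ends.

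\medskip\noindent{\bf Step 4: connecting the hubs.}
Let $K$ be the multigraph on the hubs in which each hub edge joins the hubs to which its ends are assigned. Apply Lemma~\ref{l:match} with $D=6W$ and $r=\max\{1,\lceil2\log h/\log s\rceil\}=\scO(t)$, and query $J$. Here $\gamma\le2h\sqrt s$. So $\scO(Wh\sqrt s)=\scO(m/\sqrt s)$ hub edges stay unrouted, and we postpone them.

Each path in $K$ becomes a walk in $G'$. In every hub it visits, the walk goes from the entering end to the root within the port of that end, and then from the root to the leaving end within the port of that end. A port is used by the walks that start or finish at one of its at most $6W$ ends, and by the walks through its at most one edge of $J$. The added load is therefore $\scO(Wt)$.

\medskip\noindent{\bf Step 5: the postponed edges.}
Undo the splitting, which maps walks to walks. Extend the set of queried edges to a connected spanning subgraph of $G$ without increasing its surplus, and let $T$ be a spanning tree of this subgraph. Apply Lemma~\ref{l:route} to the $\scO(m/\sqrt s)$ postponed edges that are not yet queried. Since $W\ge\sqrt s=\Omega(\log d)$, the added load is $\scO\bigl((W/\sqrt s)\log2k\bigr)=\scO(Wt)$. Every test edge now has a circuit.

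\medskip
It remains to bound the surplus. The edges queried in Step~2 form a forest in $G'$. The first uplink of each tree of a small set creates no cycle, and by Lemma~\ref{l:group} there are at most $m/W\le k$ other uplinks. The set $J$ has at most one edge per port, so it adds at most $3k$. Each of the at most $2k$ node identifications in Step~5 adds at most one, and Lemma~\ref{l:route} adds at most $k$. The total is at most $7k$.
\end{proof}

\end{document}
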